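# A Sharp Gradient Inequality for Analytic Pseudo-convex Functions and the Rate of the Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**
The known $O(1/k)$ estimate for the adaptive conditional gradient method on pseudo-convex problems assumes that the ratio $\langle\nabla f(x),x-x^*\rangle/(f(x)-f^*)$ stays away from zero along the iterates. We ask when this is automatic, for problems with a bounded initial level set. We prove that it is automatic if $f$ is real-analytic and pseudo-convex on an open convex set containing the feasible set. With $x^*$ the nearest solution, the lower limit of the ratio at the solution set is then at least $1$, and at least $2$ if the gradient vanishes there. Both constants are sharp. For continuously differentiable subanalytic problems in $\mathbb R^n$, the lower limit can be zero. Still, the Frank–Wolfe gap is asymptotically at least $2/(11n)$ times the error, and the order $1/n$ is sharp. In both settings, given a quadratic upper bound on $f$ and bounded search directions, the method converges at the rate $O(1/k)$ on each fixed problem. For infinitely differentiable functions, it can be arbitrarily slow.

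**Keywords** Pseudo-convex function · Conditional gradient method · Quasar-convexity · Analytic function · Łojasiewicz inequality · Rate of convergence

**Mathematics Subject Classification** 90C30 · 90C26 · 26B25 · 32B20

## 1 Introduction

The conditional gradient method (CGM) goes back to Frank and Wolfe [1]. Let $f$ be convex, with an $L$-Lipschitz gradient $g$, on a compact convex set of diameter $R$. Then the step size $2/(k+2)$ gives the error bound $2LR^2/(k+2)$; see [2,3]. Convexity enters the proof only through the case $\theta=1$ of the inequality

$$\langle g(x),x-x^*\rangle\ \ge\ \theta\,(f(x)-f^*), \tag{1}$$

where $x^*$ is a solution and $f^*=f(x^*)$. We review only the work that bears on this inequality.

In [4], Gabidullina proposed an adaptive conditional gradient method (ACGM) for pseudo-convex functions. For such a function, (1) holds at each iterate with some $\theta=\theta_k>0$. The rate $O(1/k)$ in [4, Theorem 3.4] is proved under the hypothesis, labelled (c4) there, that $\inf_k\theta_k>0$. This hypothesis involves both the unknown solution and the whole trajectory.

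The validity of (1) at all feasible points is called star-convexity when $\theta=1$ [5], and quasar-convexity when $0<\theta\le1$ [6,7]. The rate $O(1/k)$ for CGM was obtained for star-convex functions in [8] and for quasar-convex functions in [9,10]. These results also take (1) as an assumption. In general, pseudo-convexity and quasar-convexity do not imply each other; see, for instance, [11, Sect. 5.4].

Without (1), the smallest Frank–Wolfe gap among $k$ iterates is $O(1/\sqrt k)$ [12]. To estimate function values, one must bound the gap from below in terms of the error. For subanalytic data, the Łojasiewicz inequality [13] gives a bound $c(f(x)-f^*)^p$ with an unspecified $p\ge1$, which leads to the rate $O(k^{-1/(2p-1)})$. The Bochnak–Łojasiewicz inequality [14] has exponent one, but it bounds the product $\|g(x)\|\,\|x-x^*\|$ and gives no information on the inner product in (1).

We ask: *for which pseudo-convex functions does hypothesis (c4) hold automatically, and how small can the best values of $\theta_k$ be in the limit?* Our results, for problems with a bounded initial level set, are as follows.

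1. Let $f$ be real-analytic and pseudo-convex on an open convex set containing the feasible set. Then (1) holds on compact sets with some $\theta>0$, even when $x^*$ is replaced by any point better than $x$ (Theorem 3.2). Near the solution set, with $x^*$ the nearest solution, it holds with every $\theta<1$. If the gradient vanishes at a solution, it holds there with every $\theta<2$ (Theorems 3.1 and 3.3). These constants are sharp, and they depend neither on the dimension nor on the degeneracy of the minimum.

2. Let the data be subanalytic, and let $f$ be continuously differentiable and pseudo-convex on the feasible set only. Then (1) can fail for every $\theta>0$. Nevertheless, near the solution set the error is at most $6n$ times the Frank–Wolfe gap, and the order $n$ is sharp (Theorem 3.4, Examples 5.3 and 5.4). Thus one can always take $p=1$.

3. In both settings, ACGM has the rate $O(1/k)$ without (c4), provided that $f$ satisfies the quadratic Condition A of [4] and the search directions are bounded (Theorem 4.1). In the analytic setting with a compact feasible set, the classical CGM asymptotically obeys the convex bound $2LR^2/k$ (Theorem 4.2). For $C^\infty$ functions, ACGM has no rate at all (Example 5.5).

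The estimates are asymptotic for each fixed problem. We do not bound the number of iterations after which they take effect.

To our knowledge, the constant $2$ is new even for convex analytic functions, for which convexity by itself gives only $1$. The local inequality (1) with $\theta=\gamma$ is the flatness hypothesis $\mathbf H_1(\gamma)$ used in the study of inertial dynamics. In [15, Lemma 2.6], it is derived from quadratic growth, with $\gamma$ depending on a condition number. By Theorem 3.1, every convex analytic function with a minimizer satisfies it for all $\gamma\in[1,2[$.

Our starting point is Schulz's decomposition of a convex function of finite type into a weighted homogeneous polynomial and a remainder [16]. We adapt it to quasi-convex functions with non-isolated minimizers. If the polynomial were homogeneous, Euler's identity would finish the proof, and the polynomial would even be convex [17]. The main new step handles unequal weights: we write the weighted Euler field as an average of projections, defined by divisibility, none of which increases the polynomial. The subanalytic result rests on Newman's inequality for Müntz polynomials [18].

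Section 2 fixes the notation. Section 3 proves the gradient inequalities, and Sect. 4 derives the convergence rates. Section 5 presents examples, and Sect. 6 concludes.

## 2 Definitions and Preliminaries

We consider the problem

$$\min_{x\in D}f(x), \tag{2}$$

where $D\subseteq\mathbb R^n$ is closed and convex, and $f$ is continuously differentiable on an open set containing $D$. The gradient of $f$ is denoted by $g$, and the norm is Euclidean.

**Definition 2.1** (*pseudo-convexity and quasi-convexity*) The function $f$ is pseudo-convex on a convex set $G$ if, for $x,y\in G$,

$$f(y)<f(x)\ \Rightarrow\ \langle g(x),y-x\rangle<0.$$

It is quasi-convex on $G$ if all the sets $\{x\in G:f(x)\le t\}$ are convex.

A pseudo-convex function is quasi-convex [19], and its stationary points are global minimizers.

Whenever we refer to problem (2), we assume that $f$ is pseudo-convex on $D$, that the starting point $x_0\in D$ is not optimal, and that the set

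$$M_0:=\{x\in D:f(x)\le f(x_0)\}$$

is bounded. The solution set $D^*$ is then nonempty, convex and compact. We write $f^*$ for the optimal value and $p^*(x)$ for the projection of $x$ onto $D^*$.

**Lemma 2.1** (First-order property of quasi-convex functions) *Let $f$ be quasi-convex on a convex set $G$, and let $x,y\in G$.*

*(a) If $f(y)\le f(x)$, then $\langle g(x),y-x\rangle\le0$.*

*(b) If $G$ is open, $g(x)\ne0$ and $f(y)<f(x)$, then $\langle g(x),y-x\rangle<0$.*

***Proof*** Both facts are classical. In (a), we have $f\le f(x)$ on the segment $[x,y]$. For (b), apply (a) to $y+tg(x)$ with a small $t>0$. □

The Frank–Wolfe gap at $x\in D$ is

$$\Gamma(x):=\sup_{y\in D}\langle g(x),x-y\rangle\in[0,+\infty].$$

It vanishes exactly on $D^*$. We study the two numbers

$$\theta_*:=\liminf\frac{\langle g(x),x-p^*(x)\rangle}{f(x)-f^*},\qquad \omega:=\liminf\frac{\Gamma(x)}{f(x)-f^*},$$

where the lower limits are taken over $x\in D\setminus D^*$ as $f(x)\to f^*$. Clearly, $\omega\ge\theta_*$. At $x=x_k$, the first ratio is the largest value of $\theta_k$ that can be used in the convergence proof of [4].

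**Definition 2.2** (*analytic and subanalytic problems*) Problem (2) is *analytic* if $f$ is real-analytic and pseudo-convex on an open convex set containing $D$. It is *subanalytic* if the set $D$ and the function $f$ are subanalytic.

The first notion places no further restriction on $D$. The second requires pseudo-convexity on $D$ only. It covers, for example, a semialgebraic set $D$ with a semialgebraic or analytic function $f$.

We use three standard facts from [13,20].

- A set defined by a first-order formula from polynomial inequalities and bounded subanalytic subsets of Euclidean spaces is subanalytic.
- If $\bar x$ lies in the closure of a subanalytic set $E$, then there is an arc $x(s)$, analytic at $0$, with $x(0)=\bar x$ and $x(s)\in E$ for small $s>0$ (curve selection).
- A continuous subanalytic function of $s\ge0$ has a convergent Puiseux expansion at $0$.

**Lemma 2.2** (Newman's inequality) [18] *Let $0<w_1<\dots<w_r$, and let $P(\lambda)=c_0+\sum_ic_i\lambda^{w_i}$ with real coefficients. Then*

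$$\sup_{0<\lambda\le1}|\lambda P'(\lambda)|\le11\Big(\sum_{i=1}^rw_i\Big)\max_{0\le\lambda\le1}|P(\lambda)|.$$

The following condition is needed only for the convergence rates. It is Condition A of [4] with $\tau(x,y)=\|x-y\|^2$.

**Definition 2.3** (*quadratic Condition A*) The function $f$ satisfies Condition A on $D$ with a constant $\mu>0$ if, for all $x,y\in D$ and $\lambda\in[0,1]$,

$$f(\lambda y+(1-\lambda)x)\ge\lambda f(y)+(1-\lambda)f(x)-\lambda(1-\lambda)\mu\|x-y\|^2.$$

Letting $\lambda\to0$ gives

$$f(y)\le f(x)+\langle g(x),y-x\rangle+\mu\|y-x\|^2,\qquad x,y\in D. \tag{3}$$

If $g$ is $L$-Lipschitz on $D$, then Condition A holds with $\mu=L/2$ [4, Theorem 2.2].

## 3 Gradient Inequalities and Their Constants

We first describe an analytic quasi-convex function near a minimizer. For convex functions of finite type, this description is due to Schulz [16].

**Lemma 3.1** (Weighted homogeneous principal part) *Let $f$ be analytic, quasi-convex and non-constant on an open convex set containing $0$, and let $f\ge f(0)=0$. Then there are orthonormal coordinates $x=(u,z)\in\mathbb R^r\times\mathbb R^{n-r}$, $r\ge1$, and even integers $m_1,\dots,m_r\ge2$ with the following properties. Put*

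$$N=\operatorname{lcm}(m_1,\dots,m_r),\qquad\delta_su=(s^{N/m_1}u_1,\dots,s^{N/m_r}u_r).$$

*(a) There is a $C^\infty$ function $\Phi$, defined near $\{0\}\times\mathbb R^r\times\{0\}$, such that*

$$f(\delta_su,z)=s^N\Phi(s,u,z). \tag{4}$$

*(b) The function $F(u):=\Phi(0,u,0)$ is a quasi-convex polynomial, positive for $u\ne0$. Each of its monomials $u_1^{q_1}\cdots u_r^{q_r}$ satisfies*

$$\sum_{i=1}^rq_i/m_i=1. \tag{5}$$

***Proof*** For $e\in\mathbb R^n$, let $\nu(e)$ be the order of vanishing of $t\mapsto f(te)$ at $0$. Since $f\ge0$, we have $\nu(e)\in\{2,4,\dots\}\cup\{\infty\}$. For small $t$, quasi-convexity gives

$$0\le f(t(e+e'))\le\max\{f(2te),f(2te')\}.$$

Hence the sets $V_m=\{e:\nu(e)\ge m\}$ form a decreasing chain of linear subspaces. Choose an orthonormal basis $e_1,\dots,e_n$ such that each $V_m$ is spanned by a part of it, and put $m_i=\nu(e_i)$. Then

$$\nu(e)=\min\{m_i:\langle e,e_i\rangle\ne0\}\qquad(e\ne0). \tag{6}$$

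Number the basis so that $m_i<\infty$ exactly for $i\le r$. By analyticity, $f(te)$ vanishes identically when $\nu(e)=\infty$. In particular, $r\ge1$.

A point $x=\sum_i\xi_ie_i$ is the mean of the points $n\xi_ie_i$. Therefore, near $0$,

$$0\le f(x)\le\max_if(n\xi_ie_i)\le C\max_{i\le r}|\xi_i|^{m_i}. \tag{7}$$

For any $u$ and any small $z$, it follows that $f(\delta_su,z)=O(|s|^N)$ as $s\to0$. Thus the derivatives of this function in $s$ of orders $0,\dots,N-1$ vanish at $s=0$. Taylor's formula with the integral remainder proves (a).

The value $F(u)$ is the coefficient of $s^N$ in the expansion of $f(\delta_su,0)$. So $F$ is the sum of those Taylor monomials of $f(\cdot,0)$ that satisfy (5). It is nonnegative and quasi-convex, being the pointwise limit of $s^{-N}f(\delta_su,0)$ as $s\downarrow0$.

The set $Z=\{u:F(u)=0\}$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line through it, so $Z$ is a linear subspace. Since $F(\delta_su)=s^NF(u)$, this subspace is invariant under the diagonal map $\delta_2$. If $Z\ne\{0\}$, it contains an eigenvector $u$ of $\delta_2$. All nonzero coordinates of $u$ then have the same value $m_i=m$, and (6) gives

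$$F(u)=\lim_{t\downarrow0}t^{-m}f(tu,0)>0.$$

This contradiction proves (b). □

The next lemma is the main step.

**Lemma 3.2** (Euler inequality for unequal weights) *Let $m_1,\dots,m_r$ be positive integers with greatest common divisor $d$. Let $F$ be a quasi-convex polynomial on $\mathbb R^r$, positive for $u\ne0$, whose monomials satisfy (5). Then*

$$\langle\nabla F(u),u\rangle\ge d\,F(u)\qquad\text{for all }u\in\mathbb R^r.$$

***Proof*** Put $\Lambda=\operatorname{diag}(1/m_1,\dots,1/m_r)$. Condition (5) gives the weighted Euler identity

$$\langle\nabla F(u),\Lambda u\rangle=F(u). \tag{8}$$

In particular, $\nabla F(u)\ne0$ for $u\ne0$.

For a positive integer $j$, let $I_j=\{i:m_i\text{ divides }j\}$. Let $\Pi_j$ be the projection that keeps the coordinates in $I_j$ and sets the others to zero. We claim that

$$F(\Pi_ju)\le F(u). \tag{9}$$

Put $w=\Pi_ju$. We may assume that $w\ne0$. Fix $l\notin I_j$. A monomial can contribute to $\partial_lF(w)$ only if $q_l=1$ and $q_i=0$ for all other $i\notin I_j$. For such a monomial, (5) would give

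$$\frac j{m_l}=j-\sum_{i\in I_j}q_i\,\frac j{m_i}\in\mathbb Z,$$

contrary to $l\notin I_j$. Hence $\partial_lF(w)=0$ for all $l\notin I_j$, and so $\langle\nabla F(w),u-w\rangle=0$. As $\nabla F(w)\ne0$, Lemma 2.1(b) excludes $F(u)<F(w)$. This proves (9).

By (9) and Lemma 2.1(a),

$$\langle\nabla F(u),\Pi_ju\rangle\le\langle\nabla F(u),u\rangle. \tag{10}$$

Let $N=\operatorname{lcm}(m_1,\dots,m_r)$. Among the $N/d$ numbers $d,2d,\dots,N$, exactly $N/m_i$ are divisible by $m_i$. Therefore

$$\frac dN\,(\Pi_d+\Pi_{2d}+\dots+\Pi_N)=d\,\Lambda.$$

It remains to average (10) over these values of $j$ and to use (8). □

The vanishing of $\partial_lF(w)$ is an instance of symmetric criticality [21]. The symmetry here is complex: it multiplies each $u_i$ by $\exp(2\pi\sqrt{-1}\,j/m_i)$.

**Theorem 3.1** (Sharp inequality at an unconstrained minimizer) *Let $f$ be analytic and quasi-convex on an open convex set $G$, and let $\bar x$ minimize $f$ over $G$. For every $\kappa<2$, there is a neighborhood $U$ of $\bar x$ such that*

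$$\langle g(x),x-y\rangle\ge\kappa\,(f(x)-f(\bar x))$$

*for all $x\in U$ and all minimizers $y\in U$. In particular, $f$ is star-convex about $\bar x$ on some ball centered at $\bar x$.*

***Proof*** We may assume that $f$ is non-constant, $\bar x=0$ and $f(0)=0$. Use the coordinates of Lemma 3.1, and let $x=(u,z)$ be close to $0$. If $u=0$, then $f(x)=0$ by (7), so $g(x)=0$ and the inequality holds.

If $u\ne0$, write $u=\delta_s\hat u$, where $s>0$,

$$s^N=\max_{i\le r}|u_i|^{m_i},\qquad\hat u\in S:=\{u:\max_i|u_i|=1\}.$$

Differentiating (4) in $u$ and $z$, we find

$$\partial_{u_i}f(x)=s^{N-N/m_i}\,\partial_{u_i}\Phi(s,\hat u,z),\qquad\nabla_zf(x)=s^N\nabla_z\Phi(s,\hat u,z). \tag{11}$$

The set $S$ is compact. Hence, uniformly as $x\to0$,

$$f(x)=s^N\big(F(\hat u)+o(1)\big),\quad\langle\nabla_uf(x),u\rangle=s^N\big(\langle\nabla F(\hat u),\hat u\rangle+o(1)\big),\quad\nabla_zf(x)=O(s^N). \tag{12}$$

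Since $\min_SF>0$, every minimizer near $0$ has the form $y=(0,z')$. All the $m_i$ are even, so Lemma 3.2 applies with $d\ge2$. As $x,y\to0$, we obtain

$$\langle g(x),x-y\rangle=\langle\nabla_uf(x),u\rangle+\langle\nabla_zf(x),z-z'\rangle\ge s^N\big(2F(\hat u)-o(1)\big)=(2-o(1))f(x).\qquad\square$$

***Remark 3.1*** (Functions of finite type) Analyticity was used only for the directions with $\nu(e)=\infty$. Thus Theorem 3.1 also holds for a quasi-convex $C^\infty$ function such that $f-f(\bar x)$ vanishes to finite order along every line through $\bar x$.

The next two proofs use the following form of Lemma 2.1(a):

$$f(y+h)\le f(x)\quad\Rightarrow\quad\langle g(x),x-y\rangle\ge\langle g(x),h\rangle. \tag{13}$$

**Theorem 3.2** (Two-point inequality on compact sets) *Let $f$ be analytic and pseudo-convex on an open convex set $G$. For every compact set $K\subset G$, there is $\theta>0$ such that*

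$$\langle g(x),x-y\rangle\ge\theta\,(f(x)-f(y))\qquad\text{for all }x,y\in K\text{ with }f(y)\le f(x).$$

***Proof*** The left-hand side is nonnegative by Lemma 2.1(a). If the theorem fails, there are sequences $x_j\to\bar x$ and $y_j\to\bar y$ in $K$ such that

$$\Delta_j:=f(x_j)-f(y_j)>0,\qquad\langle g(x_j),x_j-y_j\rangle/\Delta_j\to0.$$

By (13), we reach a contradiction if we find $c_0>0$ and vectors $h_j$ such that, for large $j$,

$$y_j+h_j\in G,\qquad f(y_j+h_j)\le f(y_j)+\Delta_j,\qquad\langle g(x_j),h_j\rangle\ge c_0\Delta_j. \tag{14}$$

I. Let $g(\bar x)\ne0$. The numbers $\Delta_j$ are bounded, and $f$ is Lipschitz near $\bar y$. Hence $h_j=c\Delta_jg(\bar x)$ satisfies (14) for a sufficiently small $c>0$.

II. Let $g(\bar x)=0$. Then $\bar x$ minimizes $f$ over $G$, and so does $\bar y$. Normalize the minimum to be zero, and put $t_j=f(x_j)\ge\Delta_j$.

Choose $c\in\,]0,1[$ so small that $q=(\bar y-c\bar x)/(1-c)$ lies in $G$. The function $f$ vanishes on $[\bar x,\bar y]$, so $f(q)=0$ by analyticity. (If $\bar x=\bar y$, then $q=\bar x$.) Put $w_j=c(x_j-\bar x)$, so that $w_j\to0$. Since $\bar y+w_j=cx_j+(1-c)q$, we have

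$$f(\bar y+w_j)\le t_j,\qquad f(y_j)\le t_j. \tag{15}$$

Now use the coordinates $\xi_1,\dots,\xi_n$ of Lemma 3.1 centered at $\bar y$, with the convention $1/m_i=0$ for $i>r$. By (7), (11) and (12), near $\bar y$ the function $f$ lies between two positive multiples of $\max_{i\le r}|\xi_i|^{m_i}$, and

$$|\partial_if|\le Cf^{\,1-1/m_i},\qquad i=1,\dots,n.$$

By (15), the $i$th coordinates of $y_j-\bar y$ and $w_j$ are $O(t_j^{1/m_i})$. On the segment $[y_j,y_j+w_j]$, we therefore have $f=O(t_j)$ and $\partial_if=O(t_j^{1-1/m_i})$. Thus there is $C_1\ge1$ such that, for large $j$,

$$|\langle g(x),w_j\rangle|\le C_1t_j\qquad\text{for all }x\in[y_j,y_j+w_j].$$

Take $h_j=\Delta_jw_j/(C_1t_j)$. The point $y_j+h_j$ lies on this segment, and the first two conditions in (14) follow. Theorem 3.1 with $\kappa=1$ gives $\langle g(x_j),w_j\rangle\ge ct_j$ for large $j$. This is the third condition, with $c_0=c/C_1$. □

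***Remark 3.2*** (Hypothesis (c4) and quasar-convexity) Taking $K=M_0$ shows that (c4) holds for every analytic problem and every choice of $x^*\in D^*$. If $D$ is compact, taking $K=D$ shows that $f$ is quasar-convex on $D$. So the results for that class, including the accelerated method of [9], apply to all analytic problems with a compact feasible set.

The constant $\theta$ depends on $f$. For the quartic with $f'(\xi)=\xi((\xi-1)^2+\rho)$, $\rho>0$, the points $x=1$ and $y=0$ force $\theta\le12\rho$. In the limit, however, there is a universal bound.

**Theorem 3.3** (Limit constants for analytic problems) *If problem (2) is analytic, then $\theta_*\ge1$. If, in addition, $g$ vanishes at some point of $D^*$, then $\theta_*\ge2$.*

***Proof*** Take a sequence $x_j$ realizing the lower limit $\theta_*$. By compactness, we may assume that $x_j\to\bar x\in D^*$. Then $y_j:=p^*(x_j)\to\bar x$ as well.

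If $g$ vanishes at some point of $D^*$, then all points of $D^*$ are unconstrained minimizers. Theorem 3.1 gives $\theta_*\ge2$.

Otherwise, $g(\bar x)\ne0$. Fix $\kappa\in\,]0,1[$, and put

$$\Delta_j=f(x_j)-f^*,\qquad h_j=\kappa\Delta_j\,g(\bar x)/\|g(\bar x)\|^2.$$

For large $j$, continuity of $g$ gives $f(y_j+h_j)=f^*+(\kappa+o(1))\Delta_j\le f(x_j)$. By (13),

$$\langle g(x_j),x_j-y_j\rangle\ge(\kappa+o(1))\Delta_j.$$

Let $\kappa\to1$. □

For subanalytic problems, $\theta_*$ can be zero. We bound the gap instead, by comparing $x$ with all points of a feasible arc that joins it to a solution.

**Theorem 3.4** (Limit constant for subanalytic problems) *If problem (2) is subanalytic, then $\omega\ge2/(11n)$. In particular,*

$$f(x)-f^*\le6n\,\Gamma(x)$$

*for all $x\in D$ with $f(x)$ sufficiently close to $f^*$.*

***Proof*** Let $b$ be a real number with $b>\omega$. We must show that $b\ge2/(11n)$. The set

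$$E=\{x\in M_0:\ f(x)>f^*,\ \ \langle g(x),x-y\rangle\le b\,(f(x)-f^*)\ \text{ for all }y\in M_0\}$$

is subanalytic. Its closure contains a point of $D^*$, which we take as the origin. By curve selection, there is an analytic arc with $x(0)=0$ and $x(s)\in E$ for small $s>0$.

Put $\varphi(s)=f(x(s))-f^*$. After replacing $s$ by a power of $s$, we may assume that $\varphi$ is given by a convergent power series. Let $N\ge1$ be its order. Then $\varphi$ increases for small $s>0$, and $s\varphi'(s)/\varphi(s)\to N$.

By Gaussian elimination, the linear span of the coordinate functions of $x(s)$ has a basis with distinct orders of vanishing. Thus, for some vectors $v_i$,

$$x(s)=\sum_{i=1}^r\psi_i(s)v_i,\qquad\psi_i(s)=s^{w_i}(1+O(s)),\qquad1\le w_1<\dots<w_r,\quad r\le n.$$

Define

$$c_i(s)=\psi_i(s)\,\langle g(x(s)),v_i\rangle/\varphi(s).$$

For $\lambda\in[0,1]$, the point $x(\lambda s)$ lies in $M_0$, and $f(x(\lambda s))\le f(x(s))$. Lemma 2.1(a) and the definition of $E$ give

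$$0\le\sum_{i=1}^rc_i(s)\Big(1-\frac{\psi_i(\lambda s)}{\psi_i(s)}\Big)\le b. \tag{16}$$

The chain rule gives

$$\sum_{i=1}^rc_i(s)\,\frac{s\psi_i'(s)}{\psi_i(s)}=\frac{s\varphi'(s)}{\varphi(s)}. \tag{17}$$

The vector $c(s)$ stays bounded as $s\to0$. Otherwise, dividing (16) by $\|c(s)\|$ and passing to a subsequence would give a nontrivial linear relation among the functions $1-\lambda^{w_i}$, which are linearly independent.

Let $c$ be a limit point of $c(s)$. Since $g$ is bounded on $M_0$, we have $c_i(s)=O(s^{w_i-N})$, so $c_i=0$ whenever $w_i>N$. Consider

$$P(\lambda)=\sum_{i:\,w_i\le N}c_i(1-\lambda^{w_i})-\frac b2.$$

By (16), $|P|\le b/2$ on $[0,1]$. By (17), $P'(1)=-N$. The exponents of $P$ sum to at most $nN$, so Lemma 2.2 yields $N\le11nN\,b/2$. □

## 4 Convergence of the Conditional Gradient Methods

We recall ACGM from [4], with the normalization exponent $v=2$.

**Algorithm**

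Step 0. Choose $x_0\in D$, $\beta\in\,]0,1[$, $\varepsilon_0>0$, $\sigma\in\,]0,1]$ and $\alpha>0$. Put $\eta=1-\beta$ and $k=0$.

Step 1. For some $\sigma_k\in[\sigma,1]$ and $\alpha_k\ge\alpha$, find $y_k\in D$ such that

$$t_k:=\langle g(x_k),x_k-y_k\rangle\ge\min\{\sigma_k\Gamma(x_k),\alpha_k\}.$$

If $t_k=0$, stop. Otherwise, form the $\varepsilon_k$-normalized direction

$$s_k=\min\Big\{1,\frac{t_k}{\varepsilon_k\|y_k-x_k\|^2}\Big\}(y_k-x_k).$$

Step 2. Let $i_k$ be the least integer $i\ge1$ that passes the chosen test:

$$f(x_k)-f(x_k+\eta^is_k)\ge\begin{cases}-\beta\eta^i\langle g(x_k),s_k\rangle&\text{(Rule 1)},\\ \beta\eta^i\varepsilon_k\|s_k\|^2&\text{(Rule 2)}.\end{cases}$$

Step 3. Put $x_{k+1}=x_k+\eta^{i_k}s_k$ and $\varepsilon_{k+1}=\eta^{1-i_k}\varepsilon_k$. Increase $k$ by one and return to Step 1.

The algorithm stops exactly when $x_k\in D^*$. The next lemma follows the descent analysis in [4]. We include its proof in order to identify the constant.

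**Lemma 4.1** (Eventual decrease of the objective function) *In problem (2), let $f$ satisfy Condition A on $D$. Suppose that ACGM does not stop and that $\|y_k-x_k\|\le R$ for all $k$. Put $\bar\varepsilon=\max\{\varepsilon_0,\mu/\eta\}$. Then $f(x_k)\to f^*$ and, for all large $k$,*

$$f(x_k)-f(x_{k+1})\ge\frac{\beta\eta\sigma^2}{\bar\varepsilon R^2}\,\Gamma(x_k)^2. \tag{18}$$

***Proof*** By construction, $a_k:=-\langle g(x_k),s_k\rangle\ge\varepsilon_k\|s_k\|^2$. So a step that passes Rule 1 also passes Rule 2. For $\lambda\in[0,1]$, inequality (3) gives

$$f(x_k)-f(x_k+\lambda s_k)\ge\lambda a_k(1-\mu\lambda/\varepsilon_k).$$

Hence both tests are passed when $\eta^i\le\eta\varepsilon_k/\mu$. If $i_k>1$, then $\eta^{i_k-1}>\eta\varepsilon_k/\mu$, and therefore $\varepsilon_k/\eta\le\varepsilon_{k+1}<\mu/\eta$. It follows that $\varepsilon_0\le\varepsilon_k\le\bar\varepsilon$ for all $k$, and that $i_k=1$ for all large $k$.

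For such $k$, put $\Delta_k=f(x_k)-f(x_{k+1})$. Under either rule, $\Delta_k\ge\beta\eta\varepsilon_k\|s_k\|^2$. If $s_k\ne y_k-x_k$, this gives

$$\Delta_k\ge\beta\eta\,t_k^2/(\bar\varepsilon R^2). \tag{19}$$

If $s_k=y_k-x_k$, then (3) gives

$$\eta t_k\le\Delta_k+\mu\eta^2\|s_k\|^2\le\Big(1+\frac{\mu\eta}{\beta\varepsilon_0}\Big)\Delta_k.$$

Since $\Delta_k\to0$, we get $t_k\to0$. Consequently, (19) holds in both cases for large $k$. Also $t_k<\alpha$ for large $k$, so $t_k\ge\sigma\Gamma(x_k)$. This proves (18).

Finally, $\Gamma(x_k)\to0$, and the iterates lie in the compact set $M_0$. Each limit point $\bar x$ satisfies $\langle g(\bar x),\bar x-y\rangle\le0$ for all $y\in D$, and hence is a solution. □

**Theorem 4.1** (Sublinear rate of ACGM without hypothesis (c4)) *Suppose that*

*(a) problem (2) is analytic or subanalytic;*

*(b) $f$ satisfies Condition A on $D$;*

*(c) $\|y_k-x_k\|\le R$ for all $k$.*

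*Then ACGM, with either rule, stops at a solution or satisfies*

$$\limsup_{k\to\infty}k\,(f(x_k)-f^*)\le\frac{\bar\varepsilon R^2}{\beta(1-\beta)\sigma^2}\cdot\frac1{\omega^2}.$$

*The factor $1/\omega^2$ is at most $1$ for analytic problems, at most $1/4$ for analytic problems in which $g$ vanishes at a solution, and at most $(11n/2)^2$ for subanalytic problems.*

***Proof*** The bounds on $\omega$ follow from Theorems 3.3 and 3.4. Suppose that the algorithm does not stop, so that $h_k:=f(x_k)-f^*>0$. Fix $\kappa\in\,]0,\omega[$. By Lemma 4.1, for large $k$ we have $\Gamma(x_k)\ge\kappa h_k$ and

$$h_k-h_{k+1}\ge qh_k^2,\qquad q=\frac{\beta\eta\sigma^2\kappa^2}{\bar\varepsilon R^2}.$$

Hence $1/h_{k+1}-1/h_k\ge q$, and $\limsup kh_k\le1/q$. Let $\kappa\to\omega$. □

For an analytic problem with a compact feasible set, conditions (b) and (c) hold automatically.

The usual recursion for the classical step size $2/(k+2)$ gives the order $1/k$ only if the constant in (1) exceeds $1/2$. The next result therefore needs the values found in Theorem 3.3, and not only their positivity.

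**Theorem 4.2** (Rate of the classical method) *Let problem (2) be analytic, let $D$ be compact with diameter $R$, and let $L$ be a Lipschitz constant of $g$ on $D$. Let $y_k$ minimize $\langle g(x_k),\cdot\rangle$ over $D$, and let*

$$x_{k+1}=x_k+\lambda_k(y_k-x_k),\qquad\lambda_k=2/(k+2).$$

*Then*

$$\limsup_{k\to\infty}k\,(f(x_k)-f^*)\le2LR^2.$$

*If $g$ vanishes at a solution, the right-hand side can be replaced by $2LR^2/3$.*

***Proof*** Put $h_k=f(x_k)-f^*$. By (3),

$$h_{k+1}\le h_k-\lambda_k\Gamma(x_k)+LR^2\lambda_k^2/2. \tag{20}$$

Fix $\rho>0$. By continuity and compactness, there is $c>0$ such that $\Gamma\ge c$ on $\{x\in D:f(x)\ge f^*+\rho\}$. For large $k$, we thus have $h_{k+1}\le h_k-c\lambda_k/2$ if $h_k\ge\rho$, and $h_{k+1}\le2\rho$ otherwise. Since $\sum\lambda_k=\infty$, it follows that $\limsup h_k\le2\rho$. Hence $h_k\to0$.

Fix $\kappa\in\,]1/2,\omega[$. Put $b_k=(k+1)h_k$ and $b=2LR^2/(2\kappa-1)$. For large $k$, we have $\Gamma(x_k)\ge\kappa h_k$, and multiplying (20) by $k+2$ gives

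$$b_{k+1}-b\le\Big(1-\frac{2\kappa-1}{k+1}\Big)(b_k-b).$$

The factors on the right are eventually positive, and their product tends to zero. Thus $\limsup b_k\le b$. By Theorem 3.3, we may let $\kappa\to1$, or $\kappa\to2$ if $g$ vanishes at a solution. □

## 5 Some Examples

The constants of Theorems 3.1 and 3.3 are already sharp in one dimension. For $f(\xi)=\xi^2-\xi^3$ near $0$, the ratio $\xi f'(\xi)/f(\xi)$ tends to $2$ from below as $\xi\downarrow0$. For $f(\xi)=\xi-\xi^2$ on $D=[0,1/4]$, it tends to $1$ from below.

***Example 5.1*** (No reduction to convexity by a smooth change of scale) On the half-plane $\xi_2>-1$, let

$$f(x)=\Big(\frac{\xi_1}{1+\xi_2}\Big)^2+\Big(\frac{\xi_2}{1+\xi_2}\Big)^4.$$

This is a convex function composed with a projective diffeomorphism, so it is quasi-convex. Its only critical point is the minimizer $0$. By Lemma 2.1(b), it is pseudo-convex.

At $x=(a,0)$, $a\ne0$, the gradient and the Hessian are

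$$g=(2a,-2a^2),\qquad H=\begin{pmatrix}2&-4a\\-4a&6a^2\end{pmatrix}.$$

For $w=(a,1)$, we have $\langle g,w\rangle=0$ and $Hw=-g$. If $\phi$ is of class $C^2$, the Hessian $\tilde H$ of $\phi\circ f$ therefore satisfies $\langle\tilde Hw,w\rangle=0$ and $\tilde Hw=-\phi'(a^2)g$. It can be positive semidefinite only if $\phi'(a^2)=0$. So no strictly increasing $C^2$ function $\phi$ makes $\phi\circ f$ convex near $0$, although $f$ is star-convex there.

***Example 5.2*** (Monotonicity along rays is not enough) For the polynomial

$$f(x)=(\xi_2-\xi_1^2)^2+\xi_1^4/8+\xi_1^6,$$

we have

$$\langle g(x),x\rangle=2(\xi_2-3\xi_1^2/2)^2+6\xi_1^6>0\qquad(x\ne0).$$

Thus $f$ is pseudo-convex on every line through its minimizer. Yet $\langle g(x),x\rangle/f(x)\le16\xi_1^2$ on the parabola $\xi_2=3\xi_1^2/2$. The convexity of the sublevel sets is therefore essential in Theorem 3.1.

The next two examples share one construction.

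**Lemma 5.1** (Functions with prescribed sublevel sets) *Let $\Psi(x,t)$ be semialgebraic and of class $C^l$, $l\ge2$, on $\mathbb R^n\times\,]0,\infty[$. Suppose that $\Psi$ is convex in $x$, that $\Psi(x,t)>\Psi(0,t)=0$ for $x\ne0$, and that $-t\Psi_t\ge c\Psi$ for some $c>0$. Define $T(0)=0$, and define $T(x)$ for $x\neq0$ by $\Psi(x,T(x))=1$.*

*Then $f=T^N$ is semialgebraic for every integer $N\ge1$, and is of class $C^l$ for large $N$. Whenever $f$ is of class $C^1$, it is pseudo-convex on $\mathbb R^n$. For $x\ne0$,*

$$g(x)=Nf(x)\,\frac{\nabla_x\Psi(x,t)}{-t\Psi_t(x,t)},\qquad t=T(x). \tag{21}$$

***Proof*** For $x\ne0$, the function $\Psi(x,\cdot)$ decreases strictly from $+\infty$ to $0$. So $T$ is well defined and semialgebraic. The implicit function theorem shows that $T$ is $C^l$ away from $0$, and it gives (21).

For $t>0$, the set $\{T\le t\}=\{\Psi(\cdot,t)\le1\}$ is a convex neighborhood of $0$. Hence $T$ is quasi-convex and continuous. By convexity, $\langle\nabla_x\Psi,x\rangle\ge1$ at $t=T(x)$, so $g(x)\ne0$ for $x\ne0$. Pseudo-convexity follows from Lemma 2.1(b).

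The maximum of the norms of the derivatives of $T$ of order at most $l$ on $\{T=t,\ \|x\|\le1\}$ is a semialgebraic function of $t$. It is therefore $O(t^{-q})$ for some $q$ as $t\to0$. For large $N$, all derivatives of $T^N$ of order at most $l$ thus tend to zero at the origin. □

***Example 5.3*** (Semialgebraic functions with $\theta_*=0$) Fix $l\ge2$ and put $p=l+1$. With $a_+=\max\{a,0\}$, define on the plane

$$\Psi(x,t)=a_+^p+b_+^p+\frac{\|x\|^2}{t^2},\qquad a=\frac{\xi_2-t\xi_1}{t^3},\qquad b=-\frac{\xi_1}{t^2}.$$

Since $a_+^{p-1}b\le a_+^p+b_+^p$, we have

$$-t\Psi_t=p\,a_+^{p-1}(3a-b)+2p\,b_+^p+2\|x\|^2/t^2\ge2\Psi.$$

Lemma 5.1 gives a semialgebraic pseudo-convex function $f=T^N$ of class $C^l$. Let $D$ be the unit disc, so that $D^*=\{0\}$.

For small $t$, take $x=(t/2,\ t^2/2+at^3)$, where $a\in\,]0,1[$ solves

$$a^p+1/4+(t/2+at^2)^2=1.$$

Then $T(x)=t$, $b=-1/(2t)$, and $a^p\to3/4$ as $t\to0$. At this point, $\langle\nabla_x\Psi,x\rangle\le p$ and $-t\Psi_t\ge p\,a^{p-1}/(2t)$. By (21),

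$$\langle g(x),x\rangle/f(x)\le2Nt/a^{p-1}\to0.$$

So $f$ is not quasar-convex on any neighborhood of its minimizer. Theorem 4.1 still gives the rate $O(1/k)$.

***Example 5.4*** (The order $1/n$ in Theorem 3.4 is sharp) Let $B$ be a lower triangular $n\times n$ matrix. Let its diagonal entries be distinct rational numbers in $]1/4,1/3[$, and let all entries below the diagonal equal $1/4$. With $\mathbf 1=(1,\dots,1)^\top$,

$$B+B^\top\succeq\tfrac14\,(I+\mathbf 1\mathbf 1^\top). \tag{22}$$

As $B$ is diagonalizable with rational eigenvalues, the matrix $t^B=\exp(B\ln t)$ is semialgebraic in $t$. By (22), it is a contraction for $t\le1$, and $\Psi(x,t)=\|t^{-B}x\|^2$ satisfies the conditions of Lemma 5.1.

Take $f=T$. The identity $T(x)=t\,T(t^{-B}x)$ holds for all $t>0$. It shows that the $j$th derivatives of $T$ on $\{T=t\}$ are $O(t\|t^{-B}\|^j)=O(t^{1-j/3})$ as $t\to0$. Thus $f$ is of class $C^2$ and pseudo-convex on $\mathbb R^n$.

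Put $e=\mathbf 1/\sqrt n$ and $x(s)=s^Be$, so that $f(x(s))=s$. The set

$$D=\{y:\ \|y\|\le1,\ \ \langle e,t^{-B}y\rangle\ge-1\ \text{ for all }t>0\}$$

is compact, convex and semialgebraic, and it contains $0$. It also contains $x(s)$ for $0<s\le1$. Indeed, $(s/t)^B$ is a contraction when $s\le t$, and it has nonnegative entries when $s\ge t$.

By (21) and (22), for every $y\in D$,

$$\langle g(x(s)),x(s)-y\rangle=s\,\frac{1-\langle e,s^{-B}y\rangle}{\langle Be,e\rangle}\le\frac{16\,s}{n+1}.$$

Hence the infimum of $\omega$ over all subanalytic problems in $\mathbb R^n$ lies between $2/(11n)$ and $16/(n+1)$.

***Example 5.5*** (No rate for $C^\infty$ functions) Fix $\varepsilon_0>0$ and a positive sequence $r_k\to0$. Let $D=[0,1]$, $x_0=1$, and $I_j=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$.

Choose a nonnegative $C^\infty$ function $\chi$ whose zero set is $]-\infty,0]\cup\bigcup_jI_j$. Scale it so that $\chi(\xi)\le\varepsilon_0\xi/8$ on $D$. Put $c_j=\int_0^{4^{-j}}\chi>0$, and choose integers $k_j\ge j$ with $r_{k_j}\le c_j/j$.

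Next, choose nonnegative $C^\infty$ functions $\chi_j$ with disjoint supports in $]0,1[$, such that $\chi_j>0$ on $I_j$. Scale them so that $\sum_j\chi_j$ converges uniformly with all derivatives and, on $D$,

$$\chi_j(\xi)\le\varepsilon_0\min\{\xi/8,\ 4^{-j}/(2k_j)\}.$$

Let $f$ be the even function with $f(0)=0$ and $f'=\chi+\sum_j\chi_j$ on $[0,\infty[$. It is $C^\infty$ and pseudo-convex on $\mathbb R$, and it satisfies Condition A on $D$.

Since the directions are $\varepsilon_k$-normalized, every run of ACGM satisfies

$$0<x_k-x_{k+1}\le f'(x_k)/\varepsilon_0\le x_k/4.$$

The first iterate not exceeding $2\cdot4^{-j}$ is therefore at least $\frac32\,4^{-j}$. Each step from a point of $I_j$ has length at most $4^{-j}/(2k_j)$, so the next $k_j$ iterates stay in $I_j$. Hence $x_{k_j}\ge4^{-j}$, and $f(x_{k_j})\ge c_j\ge j\,r_{k_j}$. Thus

$$\limsup_{k\to\infty}\,(f(x_k)-f^*)/r_k=\infty.$$

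In particular, hypothesis (c4) cannot be removed from [4, Theorem 3.4] for general smooth functions.

## 6 Conclusions

Whether the hypothesis $\inf_k\theta_k>0$ is needed depends on the regularity of the data. For analytic problems it holds automatically, and near the solution set the convex gradient inequality is recovered with a constant tending to at least $1$. At an unconstrained minimizer, the sharp constant is $2$. For subanalytic problems that inequality can fail, but the Frank–Wolfe gap still bounds the error near the solution set, with a factor of sharp order $n$. Under Condition A and with bounded search directions, ACGM has the rate $O(1/k)$ in both cases. Infinite differentiability alone gives no rate.

We leave two questions open. Does the bound $\theta_*\ge1$ remain true for an analytic function that is pseudo-convex on the feasible set only? What is the best numerical constant in Theorem 3.4?

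## References

1. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
2. Dunn, J.C., Harshbarger, S.: Conditional gradient algorithms with open loop step size rules. J. Math. Anal. Appl. **62**, 432–444 (1978)
3. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: Proceedings of the 30th International Conference on Machine Learning, PMLR, vol. 28, pp. 427–435 (2013)
4. Gabidullina, Z.R.: Adaptive conditional gradient method. J. Optim. Theory Appl. **183**, 1077–1098 (2019)
5. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
6. Hardt, M., Ma, T., Recht, B.: Gradient descent learns linear dynamical systems. J. Mach. Learn. Res. **19**(29), 1–44 (2018)
7. Hinder, O., Sidford, A., Sohoni, N.: Near-optimal methods for minimizing star-convex functions and beyond. In: Proceedings of the 33rd Conference on Learning Theory, PMLR, vol. 125, pp. 1894–1938 (2020)
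8. Díaz Millán, R., Ferreira, O.P., Ugon, J.: Frank–Wolfe algorithm for star-convex functions. Preprint (2025)
9. Martínez-Rubio, D.: Smooth quasar-convex optimization with constraints. arXiv preprint arXiv:2510.01943 (2025)
10. Nandhan, N., Khademi, A., Silveti-Falls, A.: Boosted stochastic Frank–Wolfe for constrained nonconvex optimization. arXiv preprint arXiv:2605.25255 (2026)
11. Gruntkowska, K., Li, H., Qian, X., Richtárik, P.: Broximal alignment for global non-convex optimization. arXiv preprint arXiv:2604.13483 (2026)
12. Lacoste-Julien, S.: Convergence rate of Frank–Wolfe for non-convex objectives. arXiv preprint arXiv:1607.00345 (2016)
13. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
14. Bochnak, J., Łojasiewicz, S.: A converse of the Kuiper–Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I. Lecture Notes in Mathematics, vol. 192, pp. 254–261. Springer, Berlin (1971)
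15. Aujol, J.-F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. SIAM J. Optim. **29**, 3131–3153 (2019); arXiv:1805.05719
16. Schulz, H.: Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. Indiana Univ. Math. J. **40**, 1267–1275 (1991)
17. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. **137**, 453–476 (2013)
18. Newman, D.J.: Derivative bounds for Müntz polynomials. J. Approx. Theory **18**, 360–362 (1976)
19. Mangasarian, O.L.: Pseudo-convex functions. J. Soc. Ind. Appl. Math. Ser. A Control **3**, 281–290 (1965)
20. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
21. Palais, R.S.: The principle of symmetric criticality. Commun. Math. Phys. **69**, 19–30 (1979)
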